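# Hide 'n' Seek: Constant-Depth Pseudorandom Functions Hide Sparse Winning Tickets in Gaussian-Looking Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning algorithms often keep far more weights than a planted winning ticket has. We show, under a standard cryptographic assumption, that no efficient algorithm can close this gap in general, even if it reads every weight of a dense network that solves the task exactly.

Assume that there are pseudorandom functions with constant-depth threshold circuits. Fix $\delta\in(0,1)$, a large enough input dimension $d$, and a large enough depth. We sample ReLU networks of width $n$ with $q\le n^{1-\delta}$ outputs whose weights are computationally indistinguishable from a Gaussian initialization. With probability $0.99$, such a network has a subnetwork with at most $qn^\delta$ weights that, after rescaling, reproduces the whole network on the unit sphere up to root mean squared error $O(n^{-3/(2(d-1))})$. Polynomial-time algorithms need $\Omega(qn/\log n)$ weights to reach this error. For truly Gaussian weights, that many are necessary regardless of running time. Hence no efficient test can tell whether the obstacle to pruning such a network is algorithmic or fundamental.

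## 1 Introduction

The lottery ticket hypothesis states that a large, randomly initialized network contains a small subnetwork that trains well (Frankle & Carbin, 2019). Strong tickets perform well without any training (Ramanujan et al., 2020). They provably exist (Malach et al., 2020; Pensia et al., 2020), but these proofs copy a target network weight by weight, so their tickets are at least as large as the target.

Fischer & Burkholz (2022) asked whether much sparser tickets exist and whether pruning can find them. To separate the two questions, they planted sparse tickets in random networks. In most of their experiments, pruning did not match the planted ticket, and they concluded that the limitation is probably algorithmic rather than fundamental. This leaves open whether any efficient algorithm could succeed. It also leaves open how well a ticket can be hidden.

We study both questions in a setting that strongly favors the algorithm. The task is to reproduce the function of the mother network itself, and all weights are public. Nothing has to be learned, and the unpruned network is an exact solution. Assuming constant-depth pseudorandom functions, we show that the network can look Gaussian to every efficient observer and still contain an extremely sparse ticket that no efficient algorithm can come close to matching.

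The table summarizes the gaps. Here $n$ is the width and $\delta>0$ is arbitrarily small. The input dimension $d$ and the depth of the mother network are large constants, and the error is $O(n^{-3/(2(d-1))})$.

| Task | Dense weights | Planted ticket | Any efficient algorithm |
|---|---|---|---|
| Own function, one output | $\Theta(n^2)$ | $\le n^\delta$ | $\Omega(n/\log n)$ |
| Own function, $\lfloor n^{1-\delta}\rfloor$ outputs | $\Theta(n^2)$ | $\le n$ | $\Omega(n^{2-\delta}/\log n)$ |
| Shallow target, independent mother network | $P$ in the target | $\le P^\delta$ | $\Omega(P/\log P)$ |

In the last two rows, the gap is the largest possible up to $O(\delta)$ in the exponent.

**Contributions** 1) We determine the exact order of the distance between a deep random ReLU network and its infinite-width limit, for fixed depth and fixed $d\ge5$. 2) We construct pseudorandom samples of this limit that very small networks can evaluate. 3) We plant such samples undetectably by redrawing only the output layer. 4) We show that no efficient pruning or distillation method approaches the planted sparsity. Items 2 to 4 use the cryptographic assumption.

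### 1.1 Related work

Natale et al. (2024) study the size of strong tickets, and Ferré et al. (2026) separate neuron pruning from weight pruning. Both concern existence. Kumar et al. (2024) give information-theoretic barriers to pruning at initialization. Malach et al. (2020) observe that pruning inherits the hardness of learning from data. That argument does not apply once an exact dense solution is public.

The truth table of a pseudorandom function cannot be compressed efficiently (Razborov & Rudich, 1997; Kabanets & Cai, 2000), and Neyshabur & Panigrahy (2013) note that finding the smallest circuit for a matrix is cryptographically hard. Our final reduction follows this pattern. The main difficulty is to make the weights of the dense network look like a standard initialization.

Goldreich et al. (2010) introduced succinct implementations of huge random objects, and Goldwasser et al. (2022) hide backdoors in random-looking weights. The closest work is on trapdoored matrices, which look random but have fast circuits (Vaikuntanathan & Zamir, 2025; Braverman & Newman, 2025). For matrices, the gap is at most quadratic. Pillai et al. (2026, Sec. 7.2) ask for other classes of functions in which small circuits hide among much larger ones. Our results give an approximate example with an arbitrary polynomial gap.

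Wide random networks converge to Gaussian processes (Neal, 1996). Rates in function space were obtained by Eldan et al. (2021), Klukowski (2022), and Favaro et al. (2025). We need the exact order for ReLU networks and prove it here. Our layerwise coupling follows Basteri & Trevisan (2024), and the kernel spectra were studied by Bach (2017) and Bietti & Bach (2021).

### 1.2 Notation

Inputs are uniform on the unit sphere $S\subset\mathbb R^d$, and integrals over $S$ use this probability measure. With $\phi(t)=\max(t,0)$, a network of depth $L$ and width $n$ with $q\le n$ outputs computes

$$h^{(0)}=x,\qquad h^{(l)}=\sqrt{2/n}\;\phi\big(W^{(l)}h^{(l-1)}\big),\qquad f=W^{(L)}h,\quad\text{where } h:=h^{(L-1)}.$$

It is *Gaussian* if all weights are independent $\mathcal N(0,1)$ variables. Up to a constant factor this is He initialization, and each output has variance $1$.

A *ticket* $f'\subset f$ is obtained by setting weights to zero. Like Fischer & Burkholz, we allow its output to be rescaled by a factor $\lambda$. The error is

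$$\operatorname{err}(f,g)=\Big(\frac1q\int|f-g|^2\Big)^{1/2},\qquad\text{and we put}\qquad \epsilon=n^{-3/(2(d-1))}.$$

We fix $d\ge5$ and $L\ge2$, and all statements are for large enough $n$. Constants $c,C$ may depend on $d$ and $L$. In contrast, the constant implicit in $n^{O(1/d)}$ depends only on the function family in the following assumption.

**Assumption A.** There is a family $G_k:\{0,1\}^\nu\to\{0,1\}$ with efficiently samplable keys $k$ that no oracle circuit of size $\operatorname{poly}(\nu)$ distinguishes from a random function with non-negligible advantage. From $k$, one can efficiently construct a threshold circuit for $G_k$ of constant depth, with polynomial size and polynomially bounded integer weights.

This follows, for example, from the decisional Diffie–Hellman assumption (Naor & Reingold, 2004). Real numbers are stored with polynomially many bits. Our numerical operations can be carried out to that precision in polynomial time, and we suppress the exponentially small rounding errors.

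A feature map $\Phi$ has kernel $K_\Phi(x,x')=\Phi(x)\cdot\Phi(x')$. We write $\lambda_1(K)\ge\lambda_2(K)\ge\dots$ for the eigenvalues of a kernel on $L^2(S)$. Let $D(K,K')$ be the 2-Wasserstein distance between the centered Gaussian processes with kernels $K$ and $K'$, viewed in $L^2(S)$. This is a metric. With $\|\cdot\|_*$ the nuclear norm, it satisfies

$$D(K_\Phi,K_\Psi)^2=\int|\Phi|^2+\int|\Psi|^2-2\Big\|\int\Phi\Psi^\top\Big\|_*,\tag{1}$$

$$\sum_i\Big(\sqrt{\lambda_i(K)}-\sqrt{\lambda_i(K')}\Big)^2\le D(K,K')^2\le\|K-K'\|_*.\tag{2}$$

Eq. (1) is the formula of Gelbrich (1990). Eq. (2) follows from it by von Neumann's trace inequality and the inequality of Powers & Størmer (1970). If $\Phi$ and $\Psi$ take values in the same space, (1) gives $D(K_\Phi,K_\Psi)^2\le\int|\Phi-\Psi|^2$.

## 2 Existence of hidden lottery tickets

Given its hidden layers, each output of a Gaussian network is a Gaussian process with kernel $K_h$. We construct a second feature map with almost the same kernel, of which only a few features matter at any input. If its coefficients are pseudorandom, a small network can regenerate the few that it needs. Planting then rotates these coefficients into the output layer.

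### 2.1 Distance to the infinite-width limit

The limiting kernels (Cho & Saul, 2009) are

$$K_0(x,x')=x\cdot x',\qquad K_{l+1}=\kappa\circ K_l,\qquad \kappa(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}.$$

Write $K=K_{L-1}$.

**Lemma 1 (Error propagation for kernels).** *For a Gaussian network, $\mathbb E\,D(K_h,K)^2\le C\epsilon^2$. Moreover, $\lambda_i(K)\ge c\,i^{-1-3/(d-1)}$ for all $i\ge1$.*

The rate is optimal: $K_h$ has rank at most $n$, so (2) gives $D(K_h,K)^2\ge\sum_{i>n}\lambda_i(K)\ge c\epsilon^2$. This sharpness is what allows us to plant at an accuracy where a Gaussian network still has $\Omega(n)$ relevant degrees of freedom per output. All proofs are in Appendix A.

### 2.2 Construction of targets for planting

The function $\kappa$ has nonnegative Taylor coefficients, and $\kappa(1)=\kappa'(1)=1$. Therefore

$$K(x,x')=\sum_{r\ge0}\beta_r(x\cdot x')^r,\qquad \beta_r\ge0,\qquad \sum_r\beta_r=\sum_r r\beta_r=1.$$

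Set $R=\lceil\epsilon^{-2}\rceil$ and $\tau=1/\lceil\log n\rceil$. Let $V$ be the set of points $v$ in the lattice $\tau(\mathbb Z+i\mathbb Z)^d$ with $|v|^2\le8R$. Define

$$\psi_v(x)=\Big(\frac{\tau^2}{\pi}\Big)^{d/2}e^{-|v|^2/2}\sum_{r\le R}\sqrt{\frac{\beta_r}{r!}}\,(x\cdot v)^r.$$

Let $\Psi(x)\in\mathbb R^M$ list the real and imaginary parts of $\psi_v(x)$ for $v\in V$. Then $n\le M\le n^{O(1)}$.

**Lemma 2 (Local features).** *We have $D(K_\Psi,K)\le2\epsilon$. For all $x\in S$ and $v\in V$,*

$$|\Psi(x)|^2\le2\qquad\text{and}\qquad|\psi_v(x)|\le e^{-\operatorname{dist}(v,\mathbb Cx)^2/2}.$$

Thus only the lattice points near the complex line through $x$ matter. There are $R(\log n)^{O(d)}=n^{O(1/d)}$ of them.

We now choose the coefficients. Let $\nu=\lceil n^{1/d}\rceil$ and $b=\lceil4\log_2(1/\epsilon)\rceil$, and draw a key $k$. For each output $o$ and feature $j$, evaluate $G_k$ on binary encodings of $(o,j,1),\dots,(o,j,b)$. Here $j$ is encoded by its lattice coordinates and a real/imaginary flag. Read the result as an integer $u_{oj}\in\{0,\dots,2^b-1\}$.

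With $Q$ the standard normal quantile function and independent uniform variables $U_{oj}\in[0,1]$, put

$$Z_{oj}=Q\Big(\frac{u_{oj}+U_{oj}}{2^b}\Big),\qquad \hat Z_{oj}=\mathbb E[Z_{oj}\mid u_{oj}],\qquad F(x)=\hat Z\,\Psi(x).\tag{3}$$

If $G_k$ were a random function, $Z$ would be an exactly Gaussian $q\times M$ matrix. The target $F$ depends only on the key.

Call a network $T$ a *template* if it is a layered ReLU network without biases, with input $(\phi(x),\phi(-x))\in\mathbb R^{2d}$ and linear outputs.

**Lemma 3 (Sparse target).** *Under Assumption A, there is a constant $H\ge2$, depending only on the family $G$, with the following property. From any key, one can efficiently construct a template $T$ of depth $H$ with $\operatorname{err}(T,F)\le\epsilon$. It has $q\,n^{O(1/d)}$ nonzero weights, and its in-degrees and absolute weights are at most $n^{O(1/d)}$.*

### 2.3 Planting lottery tickets

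Fischer & Burkholz match target neurons to neurons of the mother network and overwrite their parameters. We instead match two entire feature maps by a rotation, because rotations preserve the Gaussian distribution.

> **Algorithm 1: Planting**
>
> 1. Draw Gaussian weights $W^{(1)},\dots,W^{(L-1)}$.
> 2. Compute the average $\hat\Gamma$ of $h(x)\Psi(x)^\top$ over $n^3$ independent inputs.
> 3. Use a singular value decomposition to find $O\in\mathbb R^{n\times M}$ that maximizes $\langle O,\hat\Gamma\rangle$ subject to $OO^\top=I$.
> 4. Draw a key and form $Z$ as in (3).
> 5. Return the network $f$ with $W^{(L)}=ZO^\top$.

The dense network now approximates $F$, and so does the template. To find the template inside the dense network, we use two-edge paths in the manner of Malach et al. (2020).

Consider a mother network of width $m$, depth $L$, and at most $m$ outputs, and let $1/m\le\gamma\le1/(4L)$. In every hidden layer, fix $\lfloor m/p\rfloor$ disjoint *pools* of $p=\lceil\gamma^{-2}\log^2m\rceil$ neurons. The network is *$\gamma$-rich* if the following holds for every pool, every node $u$ of the preceding layer, every node $v$ of the next layer, every $\sigma\in\{\pm1\}$, and every $w\in\gamma\mathbb Z\cap[-1,1]$. Some neuron of the pool has its weight from $u$ within $\gamma$ of $\sigma$ and its weight to $v$ within $\gamma$ of $w$.

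**Lemma 4 (Embedding).** *A Gaussian mother network is $\gamma$-rich with probability $1-o(1)$ as $m\to\infty$.*

*Let $T$ be a template with the same number of outputs, depth $H<L/2$, $s$ nonzero weights, and in-degrees and absolute weights at most $B\ge1$. If $(s+2d)p\le m$, then in any $\gamma$-rich mother network one can efficiently find a ticket $f'$ with at most $2s+2dL$ weights and a factor $\lambda$ such that $\operatorname{err}(T,\lambda f')\le C\gamma B^{2H}$.*

**Theorem 5 (Hidden tickets).** *Under Assumption A, Algorithm 1 runs in polynomial time, and its output $f$ has the following properties.*

*(a) The weights of $f$ are computationally indistinguishable from those of a Gaussian network.*

*(b) $\mathbb E\operatorname{err}(f,F)^2\le C\epsilon^2$.*

*(c) There are constants $C_0$ and $L_0$, depending only on $G$, such that the following holds for $\delta\in(0,1)$, $d\ge C_0/\delta$, $L\ge L_0$, and $q\le n^{1-\delta}$. For every $\eta>0$ there is a constant $A$ such that, with probability at least $1-\eta$, some ticket $f'\subset f$ with at most $qn^\delta$ weights and some $\lambda$ satisfy*

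$$\operatorname{err}(f,\lambda f')\le A\epsilon.$$

*Given the key, $f'$ and $\lambda$ can be found in polynomial time.*

## 3 Limits of seeking

Our lower bound covers more than pruning. A *model of size $s$* is a feedforward ReLU network of any architecture with $q$ linear outputs and at most $s$ nonzero weights and biases. The parameters of its output neurons are arbitrary. Every other parameter is either a hidden-layer weight of $f$ or a number with at most $C_1\log n$ bits, for an arbitrary fixed constant $C_1$.

A rescaled strong ticket is such a model. So are retrained weak tickets and distilled students, provided that they are stored at logarithmic precision.

**Theorem 6 (Lower bound on seeking).** *For all $A,\eta>0$ there is $c>0$ such that the following holds with $s=c\,qn/\log n$.*

*(a) If $f$ is Gaussian, then with probability at least $1-\eta$, no model $g$ of size $s$ has $\operatorname{err}(f,g)\le A\epsilon$.*

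*(b) Suppose that Assumption A holds and that $f$ is drawn by Algorithm 1. Any randomized polynomial-time algorithm that receives all weights of $f$ outputs such a model with probability at most $\eta$.*

Under the conditions of Theorem 5(c), efficient algorithms face the same lower bound on two families of networks. On the Gaussian family, sparser tickets do not exist. On the planted family, tickets exist that are sparser by a factor of order $n^{1-\delta}/\log n$. By Theorem 5(a), no efficient test distinguishes the families.

The results also apply to the usual setting of existence proofs, in which the target and the mother network are separate.

**Corollary 7 (Explicit shallow targets).** *Suppose that Assumption A holds, $\delta\in(0,1)$, and $d\ge C_0/\delta$. Draw a target $f$ by Algorithm 1 with one hidden layer and one output, so that it has $P=(d+1)n$ weights. Let $f_0$ be an independent Gaussian network of fixed depth at least $L_0$ and width $m$, where $n^\delta\le m\le n^{O(1)}$. For every $\eta>0$ there are $A,c>0$ such that:*

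*(a) With probability at least $1-\eta$, a rescaled ticket of $f_0$ with at most $P^\delta$ weights approximates $f$ with error at most $A\epsilon$.*

*(b) Any polynomial-time algorithm that receives both networks finds a ticket with this error and at most $cP/\log P$ weights with probability at most $\eta$.*

*(c) If $m\ge n^{12}$, a polynomial-time algorithm without the key finds a ticket with this error and $O(P)$ weights with probability $1-o(1)$.*

For these targets, copying weight by weight is optimal among efficient methods up to a logarithmic factor. It nevertheless misses the sparsest ticket by a factor of $P^{1-\delta}$ or more.

## 4 Discussion & Conclusion

Planted benchmarks reveal a gap between the tickets that exist and those that algorithms find. Under Assumption A, such a gap can be nearly maximal and still impossible to close efficiently. This holds with full access to an exact dense solution whose weights pass every efficient test of Gaussianity. The failure to match a planted ticket therefore does not by itself show that a pruning method can be improved.

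Our results are asymptotic, and the input dimension and depth are large constants. The error tends to zero, though with an exponent that is small for large $d$. The tasks are defined by random-looking teacher networks. We make no claim about image data or about the particular benchmarks of Fischer & Burkholz, on which better algorithms may well succeed.

Two questions remain open. Does a nearly maximal gap persist at constant error when the input dimension grows? And can the lower bound be raised to a constant fraction of all weights, which is where strong-ticket algorithms tend to stall in practice?

## A Theory

### A.1 Error propagation for kernels: Proof of Lemma 1

Let $P_k$ project $L^2(S)$ onto the spherical harmonics of degree $k$, a space of dimension $N_k\asymp(k+1)^{d-2}$. Let $Y_k$ be the corresponding Gegenbauer polynomial, normalized by $Y_k(1)=1$. A kernel $\sum_ks_kY_k(x\cdot x')$ has eigenvalue $\mu_k=s_k/N_k$ on this space. In this subsection, $\|\cdot\|$ is the norm of $L^2(S)$.

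**Step 1: the spectrum.** Bach (2017, App. D.2) computed the expansion of the ReLU. For $K_1$ it gives $\mu_k\asymp(k+1)^{-d-2}$ when $k$ is even or $k=1$, and $\mu_k=0$ otherwise.

Write $t=x\cdot x'$. Since $\kappa(t)=1/\pi+t/2+t^2/(2\pi)+\cdots$ has nonnegative coefficients, the Schur product theorem gives

$$K_{l+1}\succeq K_l/2,\qquad K_2\succeq(K_1+tK_1)/(4\pi),$$

where the product is pointwise. We also have

$$tY_k=\frac{(k+d-2)Y_{k+1}+kY_{k-1}}{2k+d-2}.$$

So $tK_1$ moves at least half of each coefficient $s_k$ to degree $k+1$. Consequently, for $1\le l\le L$,

$$\mu_k(K_l)\ge c(k+1)^{-d-2},\tag{4}$$

except when $l=1$ and $k\ge3$ is odd, in which case $\mu_k=0$.

There are at least $ck^{d-1}$ harmonics of even degree at most $k$. Thus $\lambda_i(K)\ge c\,i^{-(d+2)/(d-1)}$, which is the second claim.

**Step 2: a fourth moment.** Let $g$ be a centered Gaussian process with kernel $K_l$, where $0\le l<L$. We show that

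$$\mathbb E\|P_{\ge k}\phi(g)\|^4\le C(k+1)^{-6}.\tag{5}$$

For bounded $k$ this is immediate, so let $k$ be large.

For a unit vector $e\perp x$, put $x_\pm=x\cos\theta\pm e\sin\theta$ and $\Delta u=u(x_+)+u(x_-)-2u(x)$. Averaging $\Delta u$ over $e$ multiplies $P_ju$ by $2(Y_j(\cos\theta)-1)$. By Szegő (1975, Eq. 7.33.6),

$$|Y_j(\cos\theta)|\le C(j\theta)^{-(d-2)/2}\qquad\text{for }1/j\le\theta\le\pi/2.$$

Take $\theta=C'/k$ with $C'$ large. The multiplier then has absolute value at least $1$ for all $j\ge k$, so $\|P_{\ge k}u\|^2\le\operatorname{avg}_{x,e}(\Delta u)^2$.

Let $I=\max_\pm|g(x_\pm)-g(x)|$ and $J(x,e)=I^2\,\mathbf 1\{|g(x)|\le I\}$. If $|g(x)|>I$, the three values of $g$ have the same sign, and $\Delta\phi(g)$ equals $0$ or $\Delta g$. Otherwise $|\Delta\phi(g)|\le2I$. Hence

$$\|P_{\ge k}\phi(g)\|^2\le2\operatorname{avg}(\Delta g)^2+8\operatorname{avg}J.\tag{6}$$

We have $\kappa(t)\ge t$ and $\kappa(\cos\theta)=\cos\theta+O(\theta^3)$. By induction, $K_l$ lies between $\cos\theta$ and $\cos\theta+O(\theta^3)$ at angle $\theta$. Therefore

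$$\operatorname{Var}\Delta g=6-8\cos\theta+2\cos2\theta+O(\theta^3)=O(\theta^3),\qquad\operatorname{Var}\big(g(x_\pm)-g(x)\big)\le\theta^2.$$

By Jensen's inequality and Gaussianity, the first term of (6) has second moment $O(\theta^6)$.

For the second term, take pairs $(x,e)$ and $(y,e')$ with angle $\vartheta$ between $x$ and $y$. Write the six relevant values of $g$ as linear forms in a standard Gaussian vector $\xi\in\mathbb R^6$, with $g(x)=a\cdot\xi$ and $g(y)=a'\cdot\xi$ for unit vectors $a,a'$. Both values of $I$ are at most $\theta|\xi|$. With $\omega=\xi/|\xi|$, this gives

$$J(x,e)J(y,e')\le\theta^4|\xi|^4\,\mathbf 1\{|a\cdot\omega|\le\theta,\ |a'\cdot\omega|\le\theta\}.$$

The direction $\omega$ is independent of $|\xi|$, and its projection onto a plane has bounded density. The indicator describes a parallelogram of area $4\theta^2(1-K_l(x,y)^2)^{-1/2}$.

Convexity gives $0\le\kappa(t)\le(1+t)/2$, and so $1-K_l(x,y)^2\ge2^{-l-1}\sin^2\vartheta$. Thus $\mathbb E\,J(x,e)J(y,e')\le C\theta^6/\sin\vartheta$. The angle $\vartheta$ has density proportional to $\sin^{d-2}\vartheta$, so this bound is integrable. This proves (5).

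**Step 3: a perturbation bound.** Let $A=\operatorname{diag}(a_i)\succ0$ and $A+E\succeq0$ be finite matrices. Then

$$D(A,A+E)^2\le2\sum_{i,j}\frac{E_{ij}^2}{a_i+a_j}.\tag{7}$$

This is the known bound by the Bures $\chi^2$-divergence (see Bădescu et al., 2019). We include a proof.

For $0\le t<1$, put $A_t=A+tE$ and $\mathcal L_t(X)=XA_t+A_tX$. Since $A_t\succeq(1-t)A$, we have $\mathcal L_t\succeq(1-t)\mathcal L_0$. Solve $\dot X_t=\mathcal L_t^{-1}(E)\,X_t$ with $X_0=A^{1/2}$. Then $X_tX_t^\top=A_t$ and

$$\|\dot X_t\|_F^2=\tfrac12\langle E,\mathcal L_t^{-1}E\rangle\le\frac{\langle E,\mathcal L_0^{-1}E\rangle}{2(1-t)}.$$

Now use $D(A,A_t)\le\|X_t-X_0\|_F$, integrate the speed, and let $t\to1$.

**Step 4: one layer.** Let $g_1,\dots,g_n$ be independent copies of $g$. Put $u_j=\sqrt2\,\phi(g_j)$ and $\tilde K=\frac1n\sum_ju_j\otimes u_j$, so that $\mathbb E\tilde K=K_{l+1}$. We claim that

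$$\mathbb E\,D(\tilde K,K_{l+1})^2\le C\epsilon^2.\tag{8}$$

Project both kernels onto the degrees below $k_0=\lceil n^{1/(d-1)}\rceil$. By (5), each projection costs at most $Ck_0^{-3}\le C\epsilon^2$ in expected squared distance. Harmonics with eigenvalue zero can be discarded, because $u=u_1$ almost surely has no component along them.

In a basis $(e_i)$ of the remaining harmonics, the $(i,j)$ entry of $\tilde K-K_{l+1}$ has second moment at most $\frac1n\mathbb E\langle u,e_i\rangle^2\langle u,e_j\rangle^2$. Apply (7), keeping in each denominator only the eigenvalue of the lower degree. The expected squared distance between the projected kernels is then at most

$$\frac4n\sum_{k<k_0,\ \mu_k>0}\mu_k^{-1}\,\mathbb E\,\|P_ku\|^2\|P_{\ge k}u\|^2.$$

Group the terms with $2^j\le k+1<2^{j+1}$. By (4) and (5), one group contributes at most

$$\frac Cn\,2^{j(d+2)}\,\mathbb E\|P_{\ge2^j-1}u\|^4\le\frac Cn\,2^{j(d-4)}.$$

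Since $d\ge5$, the total is at most $Ck_0^{d-4}/n\le C\epsilon^2$. This proves (8).

**Step 5: all layers.** Let $\hat K_l=K_{h^{(l)}}$ and $r_l^2=\mathbb E\,D(\hat K_l,K_l)^2$, so that $r_0=0$.

Given the first $l$ layers, the next preactivations $z_1,\dots,z_n$ are independent Gaussian processes with kernel $\hat K_l$. Couple each $z_j$ optimally, and independently over $j$, with a process $g_j$ of kernel $K_l$. Since $\phi$ is 1-Lipschitz,

$$\mathbb E\,D(\hat K_{l+1},\tilde K)^2\le\frac2n\sum_j\mathbb E\|z_j-g_j\|^2=2r_l^2.$$

With (8), we get $r_{l+1}\le\sqrt2\,r_l+C\epsilon$. The depth is fixed, so $r_{L-1}\le C\epsilon$. ∎

### A.2 Local features: Proof of Lemma 2

We use the space of Bargmann (1961), which consists of entire functions on $\mathbb C^d$ with inner product

$$\langle p,p'\rangle=\pi^{-d}\int p(v)\overline{p'(v)}\,e^{-|v|^2}dv.$$

Monomials are orthogonal, with $\|v^\alpha\|^2=\alpha!$. Put $p_x(v)=\sum_{r\le R}\sqrt{\beta_r/r!}\,(x\cdot v)^r$. The multinomial theorem gives

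$$\langle p_x,p_{x'}\rangle=K^{\le R}(x,x'):=\sum_{r\le R}\beta_r(x\cdot x')^r,\qquad\|p_x\|\le1.$$

By Cauchy–Schwarz,

$$|p_x(v)|^2\le\sum_{r\le R}\frac{|x\cdot v|^{2r}}{r!}\le\min\big(e^{|x\cdot v|^2},\ 2^Re^{|v|^2/2}\big).\tag{9}$$

Since $\operatorname{dist}(v,\mathbb Cx)^2=|v|^2-|x\cdot v|^2$, the first bound in (9) gives the claimed decay of $\psi_v$. The second shows that the lattice points outside $V$ contribute at most $Ce^{-R}$ to $\sum_v|\psi_v(x)|^2$.

Next we compare the full lattice sum with the integral, as in the representation of Janssen (1995). Multiplication by $v_j$ is adjoint to $\partial_j$. Hence multiplication by $e^{v\cdot\bar a}$ is adjoint to translation by $a\in\mathbb C^d$. For polynomials $p,p'$, this gives

$$\pi^{-d}\!\int p\,\overline{p'}\,e^{-|v|^2}e^{-2i\operatorname{Im}(v\cdot\bar a)}dv=\langle p\,e^{-v\cdot\bar a},\,p'e^{v\cdot\bar a}\rangle=e^{-|a|^2/2}\big\langle p(v+a)e^{-v\cdot\bar a-|a|^2/2},\,p'\big\rangle.$$

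By a change of variables, the first argument of the last inner product has norm $\|p\|$. So the Fourier transform of $\pi^{-d}p\,\overline{p'}e^{-|v|^2}$, at an angular frequency of length $2|a|$, is at most $e^{-|a|^2/2}\|p\|\|p'\|$ in absolute value.

Poisson summation now gives, uniformly in $x$ and $x'$,

$$|K_\Psi(x,x')-K^{\le R}(x,x')|\le Ce^{-R}+\sum_{0\ne j\in\mathbb Z^{2d}}e^{-\pi^2|j|^2/(2\tau^2)}=n^{-\omega(1)}.$$

In particular, $|\Psi(x)|^2\le2$. Both kernels have rank $n^{O(1)}$, so their difference also has nuclear norm $n^{-\omega(1)}$.

Finally, $\|K-K^{\le R}\|_*=\sum_{r>R}\beta_r\le1/R\le\epsilon^2$. The bound on $D(K_\Psi,K)$ follows from (2). ∎

### A.3 Sparse target: Proof of Lemma 3

We construct one output $o$ and place $q$ such constructions side by side. Let $\rho=|x|_1\in[1,\sqrt d]$ and $y=x/\rho$. Let $\chi\asymp n^{-C_2/d}$ be a power of two, with $C_2$ chosen below. We compute with binary numbers that are multiples of $\chi$ and have magnitude at most $1/\chi$.

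Two operations have threshold circuits of absolute constant depth, with size and weights $n^{O(1/d)}$.

- A function of at most three such numbers is computed by a lookup table.
- A sum of $n^{O(1/d)}$ such numbers is computed by comparing it with every possible value. Each binary digit of the sum is an affine function of these comparison bits.

**The circuit.** Its inputs are the bits $\mathbf 1\{y_i\ge t\}$ for $t\in\chi\mathbb Z\cap[-1,1]$. It has four stages.

1. Approximate $|y|_2=1/\rho$, and compute $\tilde x$ with $|\tilde x-x|\le C\chi$. By pairwise comparisons, select an index $j$ that maximizes $|\tilde x_j|$. Then $|x_j|\ge1/(2\sqrt d)$.

2. For each $w\in\tau(\mathbb Z+i\mathbb Z)$ with $|w|^2\le8R$, round $w\tilde x/\tilde x_j$ to a lattice point whose $j$th coordinate is $w$. Add to it each lattice vector of length at most $\log^2n$ whose $j$th coordinate is zero. Discard points outside $V$. Lattice points are stored exactly, through their integer coordinates.

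3. For every listed point $v$, evaluate $G_k$ and look up the two corresponding entries of $\hat Z$. Approximate $z=x\cdot v$ and $r=|v|^2-|z|^2$, clipping the approximation of $r$ at zero. Then look up
$$\psi_v(x)=(\tau^2/\pi)^{d/2}\,\Theta(z)\,e^{-r/2},\qquad\Theta(z)=e^{-|z|^2/2}\sum_{a\le R}\sqrt{\beta_a/a!}\;z^a.$$

4. Multiply the features by their coefficients, add the products, and multiply by $1/\rho$.

The depth depends only on $G$. Stage 2 lists $R(\log n)^{O(d)}=n^{O(1/d)}$ points, all distinct, so the size is $n^{O(1/d)}$.

The list contains every $v\in V$ with $\operatorname{dist}(v,\mathbb Cx)\le\log n$. Indeed, write $v=\alpha x+e$ with $|e|\le\log n$. Then

$$|v-v_jx/x_j|=|e-e_jx/x_j|\le(1+2\sqrt d)\log n.$$

Replacing $x$ by $\tilde x$ and rounding adds $O(\sqrt R\,\chi+\tau)=O(1)$, so the total is below $\log^2n$.

We have $|\hat Z_{oj}|\le2^{b/2}=n^{O(1/d)}$, because $\hat Z_{oj}$ has second moment at most $1$ when $u_{oj}$ is uniform. By Lemma 2, the omitted points therefore contribute $n^{-\omega(1)}$ to $F_o(x)$.

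Cauchy–Schwarz and $\sum_a\beta_a=\sum_aa\beta_a=1$ show that $|\Theta|\le1$ and that $\Theta$ has local Lipschitz constant at most $|z|+1$. All magnitudes and all factors that amplify rounding errors are thus $n^{O(1/d)}$, with exponents independent of $C_2$. For a large enough absolute constant $C_2$, the circuit computes $F_o(x)/\rho$ within $\epsilon/(2\sqrt d)$ for every $x$. In particular, $|F_o|\le C/\chi$.

**The template.** The quantity $\rho=\sum_i(\phi(x_i)+\phi(-x_i))$ takes the place of a bias and is passed through all layers. A bit $a$ is represented by $\rho a$. A threshold gate with integer weights $w_i$ and integer threshold $t$ is realized by

$$\phi(X+\rho)-\phi(X),\qquad X=\sum_iw_i\rho a_i-t\rho.$$

The same expression with $X=\Lambda(x_i-t\rho)$ realizes the input bit $\mathbf 1\{y_i\ge t\}$, unless $y_i\in(t-1/\Lambda,t)$. The output neuron combines the output bits linearly. Outside these exceptional intervals, we obtain $|T_o-F_o|\le\epsilon/2$.

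Each $y_i$ has bounded density, so the exceptional inputs have measure at most $C/(\chi\Lambda)$. Every simulated gate takes values in $[0,\rho]$ on all inputs, so $|T_o|\le C/\chi$ everywhere. With $\Lambda=\chi^{-4}\epsilon^{-2}=n^{O(1/d)}$, the exceptional inputs contribute $O(\chi\epsilon^2)$ to the squared error. Hence $\operatorname{err}(T,F)\le\epsilon$. ∎

### A.4 Embedding: Proof of Lemma 4

Fix one requirement in the definition of richness. The neurons of the pool satisfy it independently, each with probability at least $c\gamma^2$. The requirement therefore fails with probability at most $e^{-c\log^2m}$. There are $m^{O(1)}$ requirements, which proves the first claim.

Now let the network be rich. We ignore the factors $\sqrt{2/m}$, which by homogeneity only rescale the output.

Use the first $L-2H$ layers to carry the $2d$ signals $\phi(\pm x_i)$ along disjoint paths. Choose the first weight of each path within $\gamma$ of $\pm1$, and the later weights within $\gamma$ of $1$. The signals arrive with error $e_0\le2L\gamma$.

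Each layer of $T$ then occupies two layers of the mother network. Place its neurons at distinct positions in the second of these, using the outputs for the last layer. Assign a separate pool of the first to each nonzero weight $w$. By richness, that pool contains a neuron whose weight from the source is within $\gamma$ of $1$ and whose weight to the destination is within $2\gamma$ of $w/B$.

Keep these two weights, and prune everything that was not chosen. Since the source signal is nonnegative, the path acts as a single weight within $4\gamma$ of $w/B$.

After all weights of $T$ are divided by $B$, its layer $l$ has values of magnitude at most $B^l$. The largest error in that layer satisfies

$$e_l\le B\big(2e_{l-1}+4\gamma B^{l-1}\big),$$

so $e_H\le C\gamma B^H$. Taking $\lambda=B^H(m/2)^{(L-1)/2}$ gives the error bound. The ticket has at most $2s+2dL$ weights, and every choice is made by scanning one pool. ∎

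### A.5 Hidden tickets: Proof of Theorem 5

All matrices have polynomial size. The numbers $\beta_r$ are Taylor coefficients of a fixed composition of explicit analytic functions. Hence the algorithm runs in polynomial time.

**(a)** If $G_k$ is replaced by a random function, $Z$ has independent standard Gaussian entries. It is independent of the hidden weights and of $O$. Because $OO^\top=I$, the same holds for $ZO^\top$, so the network is exactly Gaussian.

Algorithm 1 uses $G_k$ only through $n^{O(1)}=\nu^{O(1)}$ oracle queries. A distinguisher for the networks would therefore violate Assumption A.

**(b)** Let $\Gamma=\int h\Psi^\top$. Since $\mathbb E|h(x)|^2=1$ and $|\Psi|^2\le2$, we have $\mathbb E\|\hat\Gamma-\Gamma\|_F^2\le2/n^3$.

Every feasible matrix $O$ has $\|O\|_F=\sqrt n$ and $|O^\top h|=|h|$, and the maximum of $\langle O,\Gamma\rangle$ is $\|\Gamma\|_*$. By (1), the chosen $O$ satisfies

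$$\int|O^\top h-\Psi|^2\le D(K_h,K_\Psi)^2+4\sqrt n\,\|\hat\Gamma-\Gamma\|_F.$$

By Lemmas 1 and 2, the expectation of the right-hand side is at most $C\epsilon^2$.

Let $z$ and $\hat z$ be row $o$ of $Z$ and $\hat Z$. They are independent of $(h,O)$, and

$$f_o-F_o=z\cdot(O^\top h-\Psi)+(z-\hat z)\cdot\Psi.\tag{10}$$

Suppose first that the $u_{oj}$ are independent and uniform. Then $\mathbb Ezz^\top=I$ and $\mathbb E(z-\hat z)(z-\hat z)^\top=\sigma^2I$ for some $\sigma$. A standard Gaussian conditioned on an interval of length $a$ has variance at most $\min(1,a^2)\le\min(1,a)$. The bounded quantile intervals have total length at most $3\sqrt b$. Therefore $\sigma^2\le2^{-b}(2+3\sqrt b)\le\epsilon^2$.

Each entry of these two matrices is the expectation of a polynomially bounded function of at most $2b=O(\log n)$ values of the random function. By Assumption A, switching to $G_k$ changes the entries by a uniformly negligible amount. As $M=n^{O(1)}$, the operator norms are then at most $2$ and $2\epsilon^2$. Together with (10), this proves (b).

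**(c)** Put $L_0=2H+1$. Take $T$ from Lemma 3, with $s\le q\,n^{O(1/d)}$ weights and a bound $B=n^{O(1/d)}$ that holds for all keys. Set $\gamma=\epsilon B^{-2H}$, so that the pool size is $p=n^{O(1/d)}$.

For a large enough $C_0$ and $d\ge C_0/\delta$, both $(s+2d)p$ and $2s+2dL$ are at most $qn^\delta\le n$.

Richness can be checked efficiently from the weights, without the key. By (a) and Lemma 4, the planted network is therefore $\gamma$-rich with probability $1-o(1)$. In that case, Lemma 4 provides a ticket with $\operatorname{err}(T,\lambda f')\le C\epsilon$. Combine this with $\operatorname{err}(T,F)\le\epsilon$, part (b), and Markov's inequality. ∎

### A.6 Lower bound on seeking: Proofs of Theorem 6 and Corollary 7

**Theorem 6(a).** We prove the statement both for the true error and for the empirical error on $n^5$ independent inputs.

By Lemma 1, there is a constant $A_1$ such that $D(K_h,K)\le A_1\epsilon$ with probability at least $1-\eta/2$. Let $N=\lfloor\theta n\rfloor$ and $\mu=\lambda_{2N}(K)/8$. Lemma 1 also gives $N\mu\ge c\,\theta^{-3/(d-1)}\epsilon^2$. Fix $\theta\in(0,1)$ so small that

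$$N\mu\ge\big(A_1^2+2e^5A^2\big)\epsilon^2.\tag{11}$$

On the event above, $\lambda_N(K_h)\ge2\mu$. Otherwise, each index between $N$ and $2N$ would contribute at least $2\mu$ to the left-hand side of (2), which contradicts (11).

The nonzero eigenvalues of $K_h$ are those of $\Sigma=\int hh^\top$. Its empirical version $\hat\Sigma$ satisfies

$$\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le n^{-5}\,\mathbb E|h(x)|^4=n^{-5}(1+5/n)^{L-1}.$$

Since $\mu\ge cn^{-7/4}$, Weyl's inequality gives $\lambda_N(\hat\Sigma)\ge\mu$, except with further probability $o(1)$. Condition on hidden weights and sample inputs for which both eigenvalue bounds hold. The output layer is still Gaussian.

The *skeleton* of a model consists of its graph and all parameters other than those of the output neurons. For $s\le qn$, there are at most $n^{Cs}$ skeletons of size $s$, and their list does not depend on $W^{(L)}$. The models with a given skeleton lie in a linear space of dimension at most $s$.

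Work with either the uniform or the empirical measure. Project each output onto the top $N$ eigenfunctions of $K_h$, and divide each coordinate by the square root of its eigenvalue. This linear map sends $f$ to a standard Gaussian vector $\xi\in\mathbb R^{qN}$. It sends the models with a given skeleton into a fixed subspace $E$ of dimension at most $s$. Every such model $g$ satisfies

$$q\operatorname{err}(f,g)^2\ge\mu\operatorname{dist}(\xi,E)^2.$$

If $s\le qN/2$, then $\operatorname{dist}(\xi,E)^2$ dominates a chi-squared variable with $k=\lceil qN/2\rceil$ degrees of freedom. By (11), an error of at most $A\epsilon$ forces it to be at most $e^{-5}k$. The Chernoff bound $\mathbb P(\chi^2_k\le tk)\le(et)^{k/2}$ shows that this has probability at most $e^{-qN}$.

For $s=cqn/\log n$ with $c$ small, there are at most $e^{qN/2}$ skeletons. A union bound completes the proof.

**Theorem 6(b).** Choose $c$ from the empirical version of (a), with parameters $2A$ and $\eta/2$. Suppose that an efficient algorithm succeeds on planted networks with probability $p_n$.

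Consider the following test. Run the algorithm, and check that its output is a model of size $s$. Draw $n^5$ fresh inputs, and accept if the empirical error is at most $2A\epsilon$.

By Markov's inequality, the test accepts a planted network with probability at least $3p_n/4$. It accepts a Gaussian network with probability at most $\eta/2$. Theorem 5(a) gives $3p_n/4\le\eta/2+o(1)$, so $p_n\le\eta$ for large $n$. ∎

**Corollary 7.** For (a), Theorem 5(b) and Lemma 3 apply with $L=2$ and $q=1$. Embed $T$ in $f_0$ by Lemma 4, with the parameters from the proof of Theorem 5(c). The required width and the size of the ticket are both at most $n^\delta$.

For (b), also allow the weights of $f_0$ as parameters of a model. There are polynomially many of them, and they are independent of $f$. The skeleton count thus keeps its form, and the test can sample $f_0$ itself. The proof of Theorem 6 now applies unchanged.

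For (c), the target is itself a template of depth $2$ with $(2d+1)n$ weights. Its in-degrees are at most $n$. By Theorem 5(a), so are its absolute weights, with probability $1-o(1)$. Lemma 4 with $B=n$ and $\gamma=n^{-5}$ gives a ticket with $O(P)$ weights and error $O(1/n)=o(\epsilon)$. The required width is $O(n^{11}\log^2n)\le m$. ∎
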